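# Harvesting energy from a periodic heat bath without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal protocols for drawing power from a heat bath of periodically varying temperature are functions of time, so they presuppose a clock locked to the bath. We ask how much of this power is available to a force field that does not depend on time. The model has $N$ underdamped Langevin coordinates with common mass $m$ and friction $\gamma$. The forces are smooth functions of position, possibly nonconservative, with no limit on stiffness. For a sinusoidal temperature of frequency $\omega$ and relative amplitude $\epsilon\le 1/2$, and for $N\ge2$, we prove that the best static field draws a fraction of order $\min\{1,\,N\epsilon^2(1+\gamma/(m\omega))\}$ of the best clocked power. The constants in both directions are absolute. Below the resulting threshold, static power is quartic in the amplitude and quadratic in the size of the engine. The upper bound on static power holds for every $N$ and every smooth profile of relative amplitude at most $1/2$, and it covers temperature ratchets.

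## I. Introduction

A single heat bath whose temperature oscillates can run an engine. Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou [1] studied a trapped Brownian particle in such a bath. They found the stiffness protocol that maximizes power to leading order in the relative amplitude $\epsilon$ of the oscillation, and that power is of order $\epsilon^2$. Related linear response results appear in [2], [3]. Later work treated arbitrary profiles, for harmonic traps at low friction [4] and for overdamped dynamics [5]. The low-friction maximum is $(\gamma k_B/m)\operatorname{Var}(\sqrt T)$ per coordinate [4].

In all of these works the controller is given the phase of the bath. A molecular machine is not, and [1] leaves as a speculation whether natural processes can organize themselves to match their driving. We study a quantitative form of this issue. We remove time from the control law, so that whatever keeps time must be made of the engine's own coordinates and suffer the same friction and noise.

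Engines of this kind exist. The temperature ratchet [6] is one, and design principles for fixed energy landscapes under fast temperature oscillation are given in [7]. Autonomous realizations of cycles [8] and the cost of Brownian clocks [9] have also been studied. For a *fixed* ratchet, a formal expansion suggests a current of order $\epsilon^2$ and hence a power of order $\epsilon^4$. This says nothing about the optimum, since barriers and stiffnesses may grow as $\epsilon$ decreases. We know of no earlier result that determines the optimum over all static fields, even in order of magnitude.

Our main result is that, for a sinusoidal bath with $\epsilon\le1/2$ and $N\geq2$ coordinates of equal mass and friction,

$$
c\,\min\{1,\Lambda\}\;\le\;\frac{P_{\rm static}}{P_{\rm clock}}\;\le\;\min\{1,336\,\Lambda\},
\qquad
\Lambda=N\epsilon^2\Big(1+\frac{\gamma}{m\omega}\Big). \tag{1}
$$

Here $c>0$ is an absolute constant, and both powers are suprema over smooth force fields, conservative or not. Up to constants, $\Lambda$ is the work delivered by the best clocked engine in the time $m/\gamma+1/\omega$, measured in units of the mean thermal energy $k_BT_0$. A fixed share of the power therefore survives the loss of the clock exactly when this work is at least of order $k_BT_0$.

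Several ingredients have precedents. Lemma 1 is an entropic bound of the type in [10], [11]. Lemma 2 compares a forward evolution with a reversed one, in the spirit of the relaxation bound of Shiraishi and Saito [12], but without detailed balance. Averaging out the phase is a Markovian projection in the sense of Gyöngy [13]. The construction uses scale-invariant driving [14] and the division into sensor and working medium familiar from information thermodynamics [15]. The estimates of $P_{\rm clock}$ serve only as a yardstick and are not claimed as new.

Section II describes the model. Section III proves the upper bound, Section IV constructs engines that match it, and Section V lists open questions.

## II. Stochastic thermodynamic model

### A. Langevin equations with and without a clock

We consider $X_t,v_t\in\mathbb R^N$ obeying

$$
dX_t=v_t\,dt,\qquad m\,dv_t=F(t,X_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t . \tag{2}
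$$

The temperature is smooth, has period $2\pi/\omega$ and mean $T_0$, and satisfies

$$
|T(t)-T_0|\le\epsilon T_0,\qquad 0<\epsilon\le\tfrac12 . \tag{3}
$$

We write $a\epsilon T_0$ for the amplitude of its fundamental harmonic. The profile $T_0(1+\epsilon\cos\omega t)$ has $a=1$.

The field $F$ is smooth and has the same period. It is *static* if it does not depend on $t$. In Sections II and III any of the positions may be an angle, so a periodic potential with a constant load is allowed.

An overline denotes the average over a period, and $\langle\cdot\rangle$ the average over both the period and the ensemble. We put $\|f\|=\langle|f|^2\rangle^{1/2}$. A *periodic regime* is a solution of (2) whose law has period $2\pi/\omega$ and satisfies $\langle|v|^2+|F|^2\rangle<\infty$.

From now on we use units with $m=\gamma=k_B=T_0=1$. The unit of power is $\gamma k_BT_0/m$, and $\frac12\le T\le\frac32$. We set

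$$
\delta=N\epsilon^2,\qquad \Lambda=\delta\,(1+1/\omega).
$$

The law $\rho_t(x,v)$ of a periodic regime has a smooth density by Hörmander's theorem [16]. The density is positive by the strong maximum principle [17], since a zero would propagate to all states at earlier times. The Fokker–Planck equation is

$$
\partial_t\rho+\mathcal A\rho=\nabla_v\cdot(\rho g),\qquad
\mathcal A=v\cdot\nabla_x+F\cdot\nabla_v,\qquad g=v+T\nabla_v\log\rho. \tag{4}
$$

We also use $h=v+\nabla_v\log\rho$, which vanishes when the velocities are Maxwellian at the mean temperature.

### B. Work, heat and entropy

The power is the net rate at which the particles do work against the field. By the first law it equals the mean heat intake:

$$
P=-\langle F\cdot v\rangle=\langle NT-|v|^2\rangle . \tag{5}
$$

To verify (5), test (4) with $R^2f(v/R)$, where $f\in C_c^\infty$ equals $|v|^2/2$ near the origin, and let $R\to\infty$. For the quadratic potentials of [1], $P$ is the power defined there. For a nonconservative field, all work done by the field on the particles is subtracted from the output.

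Let $P_{\rm clock}$ be the supremum of $P$ over all fields and their periodic regimes. Let $P_{\rm static}$ be the supremum over static fields. A fixed harmonic trap shows that $P_{\rm static}\ge0$.

**Lemma 1.** *In every periodic regime, $\|g\|$ and $\|h\|$ are finite and $P=-\langle g\cdot v\rangle=-\langle g\cdot h\rangle$. If $P\ge0$, then*

$$
P\le\delta/2,\qquad \|g\|^2\le3\delta,\qquad\|h\|^2\le4\delta,\qquad\|g\|\,\|h\|\le\sqrt3\,\delta .
$$

*Proof.* Let $\chi_R=\chi(x/R,v/R)$ be a standard cutoff in the unbounded variables. Take $\varphi\in C_c^\infty(0,\infty)$ with $0\le\varphi\le1$. Define $b$ by $b(0)=b'(0)=0$ and $b''(s)=\varphi(s)/s$, so that $b'$ is bounded. Multiplying (4) by $\chi_Rb'(\rho)$ and integrating over a period gives

$$
\langle\chi_R\,\varphi(\rho)\,g\cdot\nabla_v\log\rho\rangle
=\overline{\int\big[b(\rho)(\mathcal A+T\Delta_v)\chi_R-b'(\rho)\rho\,v\cdot\nabla_v\chi_R\big]}=O(1/R).
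$$

We have $g\cdot\nabla_v\log\rho\ge\frac14|\nabla_v\log\rho|^2-|v|^2$. Letting $R\to\infty$ and then $\varphi\uparrow1$ therefore shows that $\|\nabla_v\log\rho\|<\infty$. Dominated convergence now gives the entropy balance

$$
\langle g\cdot\nabla_v\log\rho\rangle=0. \tag{6}
$$

Integration by parts turns (5) into $P=-\langle g\cdot v\rangle$, and (6) turns this into $P=-\langle g\cdot h\rangle$.

If $P\ge0$, then $\|v\|^2\le N$ by (5). Square the identity $Th-g=(T-1)v$, divide by $T$ and average:

$$
\langle T|h|^2\rangle+\langle|g|^2/T\rangle+2P=\big\langle (T-1)^2|v|^2/T\big\rangle\le2\delta .
$$

The sum of the first two terms is at least $2P$, and their product is at most $\delta^2$. The four bounds follow from $\frac12\le T\le\frac32$. ∎

## III. Performance limits for static fields

### A. What the state reveals about the phase

A static engine can respond to the phase of the bath only through its own state. We first show that when $\Lambda$ is small, the state of an engine with nonnegative output depends little on that phase. We write $\operatorname{Var}_t$ for the variance over a period.

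**Lemma 2.** *If $F$ is static and $P\ge0$, then*

$$
\int\operatorname{Var}_t\big(\sqrt{\rho_t(x,v)}\big)\,dx\,dv\le4\Lambda .
$$

*Proof.* Write $f^\flat(x,v)=f(x,-v)$. For fixed $t$, put

$$
\sigma_+=\rho_{t+u},\qquad\sigma_-=\rho^\flat_{t-u},
$$

and define $g_\pm,h_\pm$ from $g,h$ in the same way. Reversing time and velocity together preserves the transport part of (4). Since $F$ is static, both densities are transported by the same operator:

$$
\partial_u\sigma_\pm+\mathcal A\sigma_\pm=\nabla_v\cdot(\sigma_\pm g_\pm),\qquad
\nabla_v\log(\sigma_+/\sigma_-)=h_++h_- .
$$

Consider

$$
D(u)=\overline{\int\frac{(\sigma_+-\sigma_-)^2}{\sigma_++\sigma_-}}
=2-4\,\overline{\int\frac{\sigma_+\sigma_-}{\sigma_++\sigma_-}} .
$$

The first integrand lies between $(\sqrt{\sigma_+}-\sqrt{\sigma_-})^2$ and twice that quantity.

To bound $D(0)$, let $\mathcal M(v)$ be the standard Gaussian density and put $f=\sqrt{\rho/\mathcal M}$, so that $\nabla_vf=fh/2$. The Gaussian Poincaré inequality gives

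$$
\int(f-f^\flat)^2\mathcal M\,dv\le4\operatorname{Var}_{\mathcal M}f\le4\int|\nabla_vf|^2\mathcal M\,dv=\int\rho|h|^2dv .
$$

Hence $D(0)\le2\|h\|^2\le8\delta$.

Next let $p=\sigma_+/(\sigma_++\sigma_-)$. The partial derivatives of $\sigma_+\sigma_-/(\sigma_++\sigma_-)$ with respect to $\sigma_+$ and $\sigma_-$ are $(1-p)^2$ and $p^2$. Also $\nabla_vp=p(1-p)(h_++h_-)$. The terms containing $\mathcal A$ integrate to zero, so the force drops out. Integration by parts in $v$ gives

$$
D'(u)=-8\,\overline{\int(\sigma_++\sigma_-)\,p^2(1-p)^2\,(g_+-g_-)\cdot(h_++h_-)} .
$$

The cutoff $\chi_R$ justifies this identity in integrated form, with error $O(1/R)$, because both partial derivatives are bounded.

The weight in this integral satisfies

$$
(\sigma_++\sigma_-)p^2(1-p)^2=\sigma_+p(1-p)^2=\sigma_-p^2(1-p)\le\tfrac4{27}\min\{\sigma_+,\sigma_-\}.
$$

By Cauchy–Schwarz and Lemma 1, $|D'|\le\frac{128}{27}\|g\|\|h\|\le9\delta$. Thus $D(u)\le8\delta+9\delta|u|$.

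Finally, average over $|u|\le\pi/(2\omega)$. The phases $t+u$ and $t-u$ then become independent and uniform. For independent random variables, the mean square difference is at least the sum of the variances. Consequently

$$
2\int\operatorname{Var}_t(\sqrt{\rho_t})\le8\delta+\frac{9\pi\delta}{4\omega}\le8\Lambda .\qquad∎
$$

### B. Analysis for maximal power

**Theorem 1.** *For every $N\ge1$ and every smooth profile satisfying (3),*

$$
P_{\rm static}\le\delta\,\min\{\tfrac12,\;28\Lambda\}.
$$

*In physical units, the second bound reads*

$$
P_{\rm static}\le28\,\frac{\gamma k_BT_0}{m}\,N^2\epsilon^4\Big(1+\frac{\gamma}{m\omega}\Big).
$$

*Proof.* Take a regime of a static field with $P\ge0$. Lemma 1 gives $P\le\delta/2$.

Regard $t$ as a uniform random phase. Let $\hat f=\overline{f\rho}/\bar\rho$ be the conditional mean of $f$ given $(x,v)$, so that $\hat h=v+\nabla_v\log\bar\rho$. Since $F$ is static, averaging (4) gives $\mathcal A\bar\rho=\nabla_v\cdot(\bar\rho\hat g)$.

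Both $\hat g$ and $\hat h$ are square integrable. Multiplying by $\chi_Rb'(\bar\rho)$ as in Lemma 1 therefore yields a second entropy balance, $\langle\hat g\cdot\nabla_v\log\bar\rho\rangle=0$. Hence

$$
P=-\langle\hat g\cdot v\rangle=-\langle\hat g\cdot\hat h\rangle\le\tfrac14\|\hat g-\hat h\|^2. \tag{7}
$$

Put $\tau=\hat T-1$, the temperature excess that can be inferred from the state. From $g-h=(T-1)(h-v)$ we get

$$
\|\hat g-\hat h\|\le\epsilon\|h\|+\|\tau v\| . \tag{8}
$$

Substituting $v=\hat h-\nabla_v\log\bar\rho$ for one factor of $v$ and integrating by parts gives

$$
\|\tau v\|^2=N\|\tau\|^2+\big\langle\tau v\cdot(\tau\hat h+2\nabla_v\tau)\big\rangle .
$$

Now $|\tau|\le\epsilon$, and $\nabla_v\tau$ is the conditional mean of $(T-1)(h-\hat h)$. So all the terms are integrable, and

$$
\|\tau\hat h+2\nabla_v\tau\|\le\epsilon\big(\|\hat h\|+2\|h-\hat h\|\big)\le\sqrt5\,\epsilon\|h\| .
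$$

Solving the resulting quadratic inequality for $\|\tau v\|$ gives

$$
\|\tau v\|\le\sqrt N\|\tau\|+\sqrt5\,\epsilon\|h\|. \tag{9}
$$

It remains to bound $\|\tau\|$. Let $s=\overline{\sqrt\rho}$. Since $T-1$ has mean zero,

$$
|\tau|\bar\rho=\Big|\overline{(T-1)(\sqrt\rho-s)(\sqrt\rho+s)}\Big|
\le2\epsilon\sqrt{\bar\rho\,\operatorname{Var}_t(\sqrt{\rho_t})}.
$$

By Lemma 2, $\|\tau\|^2\le16\epsilon^2\Lambda$. Combining this with (7)–(9), $\|h\|\le2\sqrt\delta$ and $\epsilon^2\le\Lambda$, we obtain

$$
P\le\tfrac14\big(4+2(1+\sqrt5)\big)^2\delta\Lambda\le28\,\delta\Lambda .\qquad∎
$$

*Remark 1.* No quantitative property of $F$ enters the bound. At fixed $N$ and $\omega$, no choice of barriers, resonances or load can restore the $\epsilon^2$ law of [1], even if that choice is retuned for each $\epsilon$.

## IV. Performance of sensor-driven engines

We divide the coordinates into *sensors* and *workers*. The sensors sit in fixed potentials and exchange no net work. Their positions set the stiffness of the workers' traps. In a slow bath, both kinds of coordinate need a thermal memory as long as the period, which we obtain from traps that grow like a small power of the distance.

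### A. Power drawn by a single worker

Let $z_1,\dots,z_n$ be independent sensor coordinates with velocities $w_i$. Each is in a periodic regime of a smooth static potential $\Phi_i\ge0$ satisfying $z\Phi_i'(z)\ge c_iz^2$ and $|\Phi_i'(z)|\le K_i|z|$, for some positive constants.

A *signal* is either $\psi_t=\psi(z_t)$ with $\psi\in C_c^\infty(\mathbb R^n)$, or a smooth periodic function of time. Put $k=e^{\psi_t}$.

Fix a relaxation rate $\lambda\in(0,1]$, and let

$$
\alpha=\frac{2\lambda}{2-\lambda}\in(0,2],\qquad\mu=1-\frac\lambda2=\frac\lambda\alpha,\qquad
T_\lambda(t)=\lambda\int_0^\infty e^{-\lambda u}\,T(t-u)\,du .
$$

For $0<\ell<1$, define

$$
U(y)=\frac1\alpha\Big(\ell^2+\frac{y^2}{\ell^2}\Big)^{\alpha/2}+\frac{y^2}{2\ell}. \tag{10}
$$

A worker is a coordinate $y$, with velocity $v$, that feels the force $-\partial_y[kU(\sqrt k\,y)]$. The workers exert no force on the sensors. When the signal is a function of $z$, the total field is smooth and static.

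**Lemma 3.** *Fix the sensors, the signal, $\lambda$ and the number of workers. For small $\ell$, the system has a periodic regime with the given law of the sensors. As $\ell\to0$, the heat intake $\langle T-v^2\rangle$ of each worker tends to*

$$
\mathcal P_\lambda(\psi)=1-\lambda\int_0^\infty e^{-\lambda u}\big\langle T(t-u)\,e^{\psi_t-\psi_{t-u}}\big\rangle\,du . \tag{11}
$$

*If $\psi=0$, put $H=v^2/2+U(y)$. Then, for every smooth periodic $\varphi(t)$,*

$$
\sup_t\Big|\mathbb EH_t-\frac{T_\lambda(t)}\lambda\Big|\to0,\qquad
\limsup_{\ell\to0}\overline{\operatorname{Var}H_t}\le\frac3{2\lambda},\qquad
\langle\varphi U\rangle\to\frac{\overline{\varphi T_\lambda}}\alpha . \tag{12}
$$

*Proof.* In this proof, constants $K$ and $c'$ may depend on all the fixed data but not on $\ell$. Put $Z^2=|z|^2+|w|^2$.

*Step 1: an almost linear energy equation.* The defect in the virial relation is

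$$
r(y):=yU'(y)-\alpha U(y)=-\ell^2\Big(\ell^2+\frac{y^2}{\ell^2}\Big)^{\alpha/2-1}+\Big(1-\frac\alpha2\Big)\frac{y^2}\ell .
$$

We have both $y^2/\ell\le2U$ and $y^2/\ell\le\ell(\alpha U)^{2/\alpha}$. Taking their geometric mean with weights $1-\alpha/2$ and $\alpha/2$, we find

$$
r\ge-\ell^\alpha,\qquad|r|\le K\ell^{\alpha/2}(1+U)^2. \tag{13}
$$

Let $\beta=d\psi_t/dt$, and define

$$
Y=\sqrt k\,y,\qquad\Pi=\frac{v+\beta y/2}{\sqrt k},\qquad H=\frac{\Pi^2}2+U(Y).
$$

Itô's formula gives

$$
dY=k\Pi\,dt,\qquad d\Pi=-(kU'(Y)+\Pi)\,dt+\sqrt{2T/k}\,dB+Y\,d\zeta ,
$$

where $B$ is the worker's own noise and $d\zeta=[d\beta+(\beta-\beta^2/2)dt]/(2k)$. The drift of $\zeta$ is bounded by $K(1+Z^2)$. Its diffusion coefficient is bounded and involves only sensor noise. It follows that

$$
\begin{aligned}
dH&=(T/k-\Pi^2)\,dt+\sqrt{2T/k}\,\Pi\,dB+Y\Pi\,d\zeta+\tfrac12Y^2d[\zeta],\\
d(Y\Pi/k)&=\big(\Pi^2-YU'(Y)-(1+\beta)Y\Pi/k\big)dt+(Y/k)\big(\sqrt{2T/k}\,dB+Y\,d\zeta\big).
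\end{aligned}
$$

By (10), $Y^2\le2\ell H$ and $|Y\Pi|\le\sqrt\ell\,H$. Thus $J=H+\mu Y\Pi/k$ equals $H(1+O(\sqrt\ell))$. The choice of $\mu$ gives

$$
dJ=\big(T/k-\lambda J-\mu r(Y)+e\big)dt+\sqrt{2T/k}\,\Pi\,dB+dM, \tag{14}
$$

where $|e|\le K\sqrt\ell(1+Z^2)H$ and $M$ is a local martingale with $d[M]/dt\le K\ell(1+H)^2$.

*Step 2: moments uniform in $\ell$.* Let $\mathcal L$ be the space-time generator, and put

$$
G=1+J,\qquad S=\sum_i\big(w_i^2/2+\Phi_i(z_i)+z_iw_i/2+z_i^2/4\big).
$$

Then $c'Z^2\le S\le K(1+Z^2)$, and

$$
\mathcal LS=\sum_i\big(T-w_i^2/2-z_i\Phi_i'/2\big)\le K-c'Z^2 .
$$

By (13) and (14), $\mathcal LG\le-\lambda G+K+K\sqrt\ell(1+Z^2)G$. The rates of $[G]$, $[S]$ and $[G,S]$ are bounded by $K(G+\ell G^2)$, $KZ^2$ and $K\sqrt\ell\,GZ$, respectively. Therefore $\mathcal V=G^4e^{\eta S}$ satisfies, for $0<\eta\le1$,

$$
\frac{\mathcal L\mathcal V}{\mathcal V}\le-4\lambda+\frac KG+K\sqrt\ell(1+Z^2)+\eta(K-c'Z^2)+K\eta^2Z^2 .
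$$

Fix $\eta$ small, and then take $\ell$ small. The right side is then at most $-3\lambda+K/G-\eta c'Z^2/2$. This is below $-\lambda$ except on a set where $\mathcal V\le K$. Hence

$$
\mathcal L\mathcal V\le-\lambda\mathcal V+K .
$$

Sum this inequality over the workers and apply the Krylov–Bogoliubov construction to the one-period transition kernel [18], starting the sensors in their given law. This produces a periodic regime with that sensor law and with $\sup_t\mathbb E\mathcal V\le K$. The forces grow at most linearly, so $\|F\|<\infty$. The same construction applied to $S$ alone supplies the sensor regimes.

*Step 3: the limit.* Extend the regime to all real times and solve (14) by variation of constants. By (13) and Step 2, the contributions of $r$, $e$, $M$ and $J-H$ vanish in $L^2$, uniformly in $t$. Thus

$$
H_t=\int_{-\infty}^te^{-\lambda(t-s)}\Big(\frac{T(s)}{k_s}\,ds+\sqrt{\frac{2T(s)}{k_s}}\,\Pi_s\,dB_s\Big)+o_{L^2}(1). \tag{15}
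$$

The sensor path is independent of $B$, so the stochastic integral has conditional mean zero given that path. Multiplying by $\lambda k_t$ and averaging gives $\lambda\langle kH\rangle\to1-\mathcal P_\lambda(\psi)$.

Periodicity of $\mathbb E(yv+y^2/2)$ gives $\langle v^2\rangle=\langle kYU'(Y)\rangle=\alpha\langle kU(Y)\rangle+o(1)$. Also $\langle k\Pi^2\rangle=\langle v^2\rangle+o(1)$, because $\|\beta y\|\to0$. Since $\frac12+\frac1\alpha=\frac1\lambda$, we get $\langle v^2\rangle=\lambda\langle kH\rangle+o(1)$. This proves (11).

Now let $\psi=0$. The force is then conservative and static, so $\langle v^2\rangle=1$ by (5). The first two claims in (12) follow from (15) and the Itô isometry. Periodicity of $\varphi\,\mathbb E(yv)$ gives $\langle\varphi(v^2-\alpha U)\rangle\to0$. The third claim then follows from $U=\mu H-\frac\mu2(v^2-\alpha U)$. ∎

*Remark 2.* Take $\lambda=1$ and a deterministic signal. Then $\mathcal P_1(\psi)=1-\bar\theta$, where $\theta$ is the periodic solution of $\dot\theta=(\dot\psi-1)\theta+T$. This is the low-friction equation of [4]. The protocol found there,

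$$
\dot\psi^*=\frac{\dot T}{2T}+1-\frac{\sqrt T}{\overline{\sqrt T}},
$$

gives $\theta=\overline{\sqrt T}\,\sqrt T$ and $\mathcal P_1(\psi^*)=\operatorname{Var}_t(\sqrt T)$. Since $T\le\frac32$, we have $\operatorname{Var}_t(\sqrt T)\ge\frac16\operatorname{Var}_t(T)\ge a^2\epsilon^2/12$. Together with Lemma 1, this gives the yardstick

$$
a^2\delta/12\le P_{\rm clock}\le\delta/2. \tag{16}
$$

### B. Reading the temperature

Put $L=1+1/\omega$ and $\lambda=\omega$ if $\omega\le\frac12$, with $\lambda=1$ otherwise. In the rest of this section, $c$ and $C$ denote positive absolute constants.

**Lemma 4.** *Suppose $a>0$. There are a one-coordinate sensor and a smooth reading $\xi(z)$, tending either to $+\infty$ or to $-\infty$ as $|z|\to\infty$, such that*

$$
\langle(T-T_\lambda)\xi\rangle\ge c\,a^2\epsilon^2L,\qquad
\overline{(\mathbb E\xi)^2}\le C\epsilon^2L^2,\qquad
\overline{\operatorname{Var}\xi}\le CL .
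$$

*Proof.* Let $a_j$ be the Fourier coefficients of $T$, so that $|a_{\pm1}|=a\epsilon/2$. At frequency $\nu$, the map $T\mapsto T-T_\lambda$ has multiplier $i\nu/(\lambda+i\nu)$.

*Fast bath, $\omega>\frac12$.* Here $1<L<3$. Take $\Phi=\Omega^2z^2/2$. The periodic regime is a centered Gaussian whose covariance obeys

$$
\dot\Sigma_{11}=2\Sigma_{12},\qquad
\dot\Sigma_{12}=\Sigma_{22}-\Omega^2\Sigma_{11}-\Sigma_{12},\qquad
\dot\Sigma_{22}=2T-2\Sigma_{22}-2\Omega^2\Sigma_{12}.
$$

The transfer function from $T$ to $\Omega^2\Sigma_{11}$ is therefore

$$
\mathcal G_\Omega(\nu)=\frac{4\Omega^2}{(1+i\nu)(4\Omega^2-\nu^2+2i\nu)} . \tag{17}
$$

Choose the resonant value $\Omega=\omega/2$ and the reading $\xi=1-\Omega^2z^2$. With $\nu=j\omega$, Parseval's identity gives

$$
\langle(T-T_\lambda)\xi\rangle=\sum_{j\ne0}\frac{2\nu^2\omega^2|a_j|^2}{(1+\nu^2)\big((\omega^2-\nu^2)^2+4\nu^2\big)}
\ge\frac{a^2\epsilon^2\omega^2}{4(1+\omega^2)}\ge\frac{a^2\epsilon^2}{20}.
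$$

We have $\mathcal G_\Omega(0)=1$, and $|\mathcal G_\Omega(\nu)|\le\frac12$ for $|\nu|\ge\omega$. Hence $\overline{(\mathbb E\xi)^2}\le\epsilon^2/4$. Finally, $\operatorname{Var}\xi=2(1-\mathbb E\xi)^2$ has time average at most $3$.

*Slow bath, $\omega\le\frac12$.* Here $L$ is comparable to $1/\omega$. Let $\Phi$ be the potential (10) with relaxation rate $2\omega$. Its exponent $\alpha'$ satisfies $1/\alpha'=1/(2\omega)-\frac12\ge1/(4\omega)$. Take $\xi=\Phi(z)-1/\alpha'$. By (12), as the sensor's parameter $\ell$ tends to zero,

$$
\langle(T-T_\omega)\xi\rangle\to\frac1{\alpha'}\,\overline{(T-T_\omega)T_{2\omega}}
=\frac1{\alpha'}\sum_{j\ne0}\frac{2j^2|a_j|^2}{(1+j^2)(4+j^2)}\ge\frac{a^2\epsilon^2}{40\,\omega}.
$$

Write $H=w^2/2+\Phi$. Using (12), fix $\ell$ so small that the correlation exceeds half of this bound and

$$
\sup_t\Big|\mathbb EH-\frac1{2\omega}\Big|\le\frac\epsilon\omega,\qquad\overline{\operatorname{Var}H}\le\frac1\omega .
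$$

In particular, $\mathbb Ew^2\le2\,\mathbb EH\le2/\omega$ at all times.

The sensor alone has $N=1$ and $P=0$, so Lemma 1 applies to it. Since $\mathbb Ew^2-T=\mathbb E(wg)$ for almost every $t$, we get

$$
\overline{(\mathbb Ew^2-T)^2}\le\frac2\omega\|g\|^2\le\frac{6\epsilon^2}\omega .
$$

The bound on the mean now follows from $\mathbb E\xi=\big(\mathbb EH-\frac1{2\omega}\big)-\frac12(\mathbb Ew^2-1)$.

For the variance, $w^2\le2H$ and $\langle w^2\rangle=1$ give

$$
\|w^2\|^2\le2\langle w^2H\rangle\le2\|w^2\|\,\|H-\mathbb EH\|+2/\omega .
$$

Thus $\langle w^4\rangle\le C/\omega$, and $\overline{\operatorname{Var}\xi}\le2\,\overline{\operatorname{Var}H}+\frac12\langle w^4\rangle\le C/\omega$. ∎

### C. Analysis for maximal power

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $N\ge2$ and every smooth profile satisfying (3),*

$$
P_{\rm static}\ge c\,a^4\,\delta\,\min\{1,\Lambda\}.
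$$

*For the sinusoidal profile, (1) holds.*

*Proof.* We may assume $a>0$. Use $n=\lfloor N/2\rfloor$ independent copies of the sensor in Lemma 4, and let $\Xi$ be the average of their readings. Then

$$
A_1:=\langle(T-T_\lambda)\Xi\rangle\ge c\,a^2\epsilon^2L,\qquad
A_2:=\langle\Xi^2\rangle\le C\big(\epsilon^2L^2+L/n\big).
$$

Choose $f\in C_c^\infty(\mathbb R)$ with $|f(s)|\le\min\{|s|,\frac12\}$ and $|f(s)-s|\le4s^2$. For example, multiply $s$ by a cutoff that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. For $\kappa>0$, the function $\psi=f(\kappa\Xi)$ of the sensor positions is smooth and compactly supported, so it is a signal.

Apply the inequality $e^s\le1+s+s^2$, valid for $|s|\le1$, in (11). Using $T\le\frac32$ and $|T-T_\lambda|\le1$, we obtain

$$
\mathcal P_\lambda(\psi)\ge\langle(T-T_\lambda)\psi\rangle-6\langle\psi^2\rangle\ge\kappa A_1-10\kappa^2A_2 .
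$$

The choice $\kappa=A_1/(20A_2)$ gives

$$
\mathcal P_\lambda(\psi)\ge\frac{A_1^2}{40A_2}\ge c\,a^4\epsilon^2\,\frac{n\epsilon^2L}{1+n\epsilon^2L}. \tag{18}
$$

Make the other $N-n\ge N/2$ coordinates workers driven by this signal. By (5), the total power is the sum of the heat intakes of all coordinates, and the intake of each sensor is zero. Keep the sensors fixed and let the workers' parameter $\ell$ tend to zero. Lemma 3 gives $P_{\rm static}\ge(N-n)\mathcal P_\lambda(\psi)$. Since $n\epsilon^2L\ge\Lambda/3$, the first claim follows.

For $a=1$, combining this bound with Theorem 1 and (16) gives (1). ∎

*Remark 3.* The quantity $n\epsilon^2L$ in (18) plays the role of a signal-to-noise ratio for the pooled reading. This explains the factor $N^2$ below threshold. Doubling the engine doubles both the number of workers and the quality of the signal they share. By Theorem 1, for a sinusoidal bath no other architecture does better by more than an absolute factor.

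For a fixed bath and a large engine, the constant factor can be removed as well. Static fields then reach the clocked power of [4] to leading order.

**Theorem 3.** *Let $T=1+\epsilon\cos\omega t$ with $0<\epsilon\le\frac12$. There is a constant $K=K(\epsilon,\omega)$ such that, for all $N$,*

$$
P_{\rm static}\ge N\operatorname{Var}_t(\sqrt T)-K\sqrt N .
$$

*Proof.* Take two groups of $n$ harmonic sensors, with frequencies $\Omega=1$ and $\Omega=2$. Let $\Xi_t\in\mathbb R^2$ hold the two group averages of $\Omega^2z^2$. By (17), the ratio $\mathcal G_1(\omega)/\mathcal G_2(\omega)$ is not real. So $\mathbb E\Xi_t$ traces a nondegenerate ellipse once per period, and this ellipse does not depend on $n$.

Choose $\Psi\in C_c^\infty(\mathbb R^2)$ with $\Psi(\mathbb E\Xi_t)=\psi^*(t)$, where $\psi^*$ is the protocol in Remark 2. Use the signal $\psi=\Psi(\Xi)$.

The function $(s,s')\mapsto e^{\Psi(s)-\Psi(s')}$ has bounded second derivatives, and $\mathbb E|\Xi_t-\mathbb E\Xi_t|^2\le K/n$. Taylor expansion of (11) about the means gives $\mathcal P_1(\psi)\ge\mathcal P_1(\psi^*)-K/n$. By Lemma 3,

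$$
P_{\rm static}\ge(N-2n)\big(\operatorname{Var}_t(\sqrt T)-K/n\big).
$$

For $N\ge5$, take $n=\lfloor\sqrt N\rfloor$. Smaller $N$ are covered by enlarging $K$. ∎

## V. Concluding remarks

For a sinusoidal bath with $\epsilon\le1/2$ and at least two coordinates, the single number $\Lambda$ determines the value of a clock up to absolute constants. When $\Lambda$ is small, an engine that produces work dissipates too little for its state to carry the phase of the bath. When $\Lambda$ is at least of order one, static thermometers suffice to recover a fixed share of the clocked power.

Three questions remain. First, the engines of Section IV use stiff, nonreciprocal forces. Theorem 1 also applies to a periodic potential with a constant load, but we have not shown that it is sharp in that smaller class, or for $N=1$. Second, we have not determined the exact constants in (1). Third, a limit on stiffness, such as the nominal gain $q_0$ of [1], introduces a further time scale, and its effect on the threshold is unknown.
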